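# Min-Max LQC Over a Ball: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsimas and Brown showed that finite-horizon linear-quadratic control (LQC) against the worst disturbance in a Euclidean ball can be written as a semidefinite program (SDP). They also showed that, when the control is unconstrained, any minimizer of a convex function of one variable yields an explicit optimal solution of this SDP. We give a short proof of both statements at once. It completes squares, differentiates the scalar function, and takes one step along an eigenvector. It uses no S-lemma, Schur complement, elimination lemma, duality theorem, or minimax theorem, and it needs no rank assumptions. A scalar minimizer always exists if the ball has positive radius. At radius zero the SDP has the correct value, but may fail to attain it.**

***Index Terms*—Linear-quadratic control, robust optimization, semidefinite optimization, trust-region subproblem.**

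## I. Introduction

One way to control a linear system with quadratic cost is to choose the control sequence whose worst cost over a ball of disturbances is least. The inner problem then maximizes a convex function, so tractability is not obvious. The main result of Bertsimas and Brown [3, Theorems 3 and 4] is that this min-max problem is an SDP and that, without constraints, the SDP is solved by a scalar convex minimization and a matrix multiplication.

Their proof passes through several reformulations and delegates the nonconvexity to the S-lemma. In this paper, we start from the scalar minimizer and verify the control law directly. This has three advantages.

1) Beyond elementary calculus, the only result used is the spectral theorem for symmetric matrices. The case of the S-lemma needed in [3] comes out as a corollary.
2) One identity proves both feasibility and optimality, and it treats the SDP and the min-max problem together.
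3) The same lines show that the optimal unconstrained control is unique and that the worst-case cost grows at least quadratically away from it.

The devices we use come from the trust-region subproblem, in which a single quadratic is optimized over a ball. Completing the square around a shifted linear system, and reaching the sphere along an extreme eigenvector, go back to Gay [6] and Moré and Sorensen [10]. For the scalar dual function, see Stern and Wolkowicz [12]. Ho-Nguyen and Kılınç-Karzan [7, Theorem 4] use an eigenvector of suitable sign to justify a convex reformulation of Fortin and Wolkowicz [5]; their argument is the closest to our lower bound. We claim none of these devices as new. Our contribution is to apply them once, to the whole min-max problem, letting the sign of the eigenvector depend on the competing control. The full theorem then takes about as much work as the trust-region result alone.

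The other treatments that we know invoke a duality result for the ball. Banjac *et al.* [1] replace the SDP of [3] by an exact second-order cone program, using the simplified S-lemma of Ben-Tal and den Hertog [2]. Mannini and Rawlings [8], [9] reduce related dynamic games to optimization over multipliers. Their tools include strong duality for a quadratic over a sphere and a minimax theorem [9, Appendix]. Earlier semidefinite and scalar reductions, for robust least squares, are due to El Ghaoui and Lebret [4] and Sayed *et al.* [11].

Section II sets up the three optimization problems involved, and Section III contains the proof. Section IV deals with control constraints, the ball of radius zero, and two bounds. Section V concludes. The second-order cone approximation and the tail bounds of [3] are separate results, which we do not revisit.

## II. Problem Statement and Preliminaries

Consider the system

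$$x_{k+1}=A_kx_k+B_ku_k+C_kw_k,\qquad k=0,\ldots,N-1,$$

with known initial state $x_0$ and cost

$$J=\sum_{k=1}^{N}\left(x_k^TQ_kx_k+2q_k^Tx_k\right)+\sum_{k=0}^{N-1}\left(u_k^TR_ku_k+2r_k^Tu_k\right),$$

where $Q_k\succeq0$ and $R_k\succ0$. Stack the controls into $u\in\mathbb R^m$ and the disturbances into $w\in\mathbb R^n$. Given $\gamma\ge0$, the goal is to minimize over $u$ the maximum of $J$ over $\|w\|\le\gamma$. All vector norms are Euclidean.

### A. The Min-Max Problem

We use the coordinates of [3]. Each state is linear in $(x_0,u,w)$, so, up to a term depending only on $x_0$,

$$J=u^TBu+2b^Tu+2u^TDw+2c^Tw+w^TCw.$$

Here $B\succeq\operatorname{diag}(R_0,\ldots,R_{N-1})\succ0$ and $C\succeq0$, because every $Q_k\succeq0$. The vectors $b,c$ are affine in $x_0$, and the matrices do not depend on it. Put

$$u=B^{-1/2}y-B^{-1}b,\qquad F=B^{-1/2}D,\qquad h=c-D^TB^{-1}b.$$

Up to another constant, the cost becomes

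$$\tilde J(y,w)=\|y\|^2+2h^Tw+2y^TFw+w^TCw,$$

and the problem is

$$\min_{y\in\mathbb R^m}V(y),\qquad V(y)=\max_{\|w\|\le\gamma}\tilde J(y,w).\tag{1}$$

From now on, $h$, $F$, and $C\succeq0$ are arbitrary. Let $\mu\ge0$ be the largest eigenvalue of $C$ (written $\|C\|^2$ in [3]), and set

$$H(\lambda)=\lambda I-C+F^TF.$$

### B. The Original Approach: From an SDP to a Scalar Problem

The SDP of [3], in the variables $(y,z,\lambda)$, is

$$\text{minimize } z\quad\text{subject to}\quad
\begin{bmatrix}I&y&F\\ y^T&z-\gamma^2\lambda&-h^T\\ F^T&-h&H(\lambda)\end{bmatrix}\succeq0,\qquad\lambda\ge0.\tag{2}$$

To state the scalar problem, take an orthonormal basis of eigenvectors $s_i$ of $F^TF-C$, with eigenvalues $\sigma_i$, and write $h_i=s_i^Th$. Since $H(\mu)\succeq0$, we have $\mu+\sigma_i\ge0$ for all $i$. The problem is

$$\min_{\lambda\ge\mu}f(\lambda),\qquad f(\lambda)=\gamma^2\lambda+\sum_{i:\,h_i\ne0}\frac{h_i^2}{\lambda+\sigma_i},\tag{3}$$

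where a term with zero denominator is $+\infty$. The function $f$ is convex, finite for $\lambda>\mu$, and continuous as a map from $[\mu,\infty)$ to $[0,+\infty]$. As $f(\lambda)\ge\gamma^2\lambda$, it has a minimizer whenever $\gamma>0$.

Wherever $f$ is finite, define

$$v(\lambda)=\sum_{i:\,h_i\ne0}\frac{h_i}{\lambda+\sigma_i}\,s_i.$$

At every such point, including $\lambda=\mu$ if $f(\mu)<\infty$, we read off

$$H(\lambda)v(\lambda)=h,\qquad f(\lambda)=\gamma^2\lambda+h^Tv(\lambda),\qquad f'(\lambda)=\gamma^2-\|v(\lambda)\|^2.\tag{4}$$

In the notation of [3], $v(\lambda)=\hat H^{-1}(\lambda)h$, where $\hat H$ is $H$ with its zero eigenvalues replaced by ones. Thus (1), (2), and (3) are exactly problems (16), (17), and (24) of that paper.

Theorem 3 of [3] states that (2) solves (1). Theorem 4 states that if $\lambda^*$ solves (3), then $(-Fv(\lambda^*),f(\lambda^*),\lambda^*)$ solves (2). The proof there has four stages, each of which uses a Schur complement.

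a) Homogenization and the S-lemma turn (1) into (2).

b) An elimination lemma relaxes (2) to a smaller SDP.

c) Maximization over a possibly degenerate ellipsoid turns the smaller SDP into (3).

d) A block factorization shows that the relaxation loses nothing.

None of these stages is used below.

## III. A Direct Proof Using Completion of Squares

We work with the Lagrangian

$$\begin{aligned}L(y,w,\lambda)&=\tilde J(y,w)+\lambda\left(\gamma^2-\|w\|^2\right)\\&=\|y+Fw\|^2+\gamma^2\lambda+2h^Tw-w^TH(\lambda)w.\end{aligned}\tag{5}$$

For $\lambda\ge0$, it satisfies $L\ge\tilde J$ on the ball $\|w\|\le\gamma$, with equality on the sphere $\|w\|=\gamma$. The matrix inequality in (2) is simply an upper bound on $L$.

*Lemma 1:* Let $\lambda\ge0$. Then $(y,z,\lambda)$ is feasible in (2) if and only if $L(y,w,\lambda)\le z$ for all $w\in\mathbb R^n$. In particular, feasibility implies $V(y)\le z$.

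*Proof:* At a vector $(p,1,w)$, the quadratic form of the matrix in (2) equals

$$\|p+y+Fw\|^2+z-L(y,w,\lambda).$$

Multiples of such vectors are dense, so the matrix is positive semidefinite exactly when this expression is nonnegative for all $p$ and $w$. Its minimum over $p$ is $z-L(y,w,\lambda)$. The last claim follows from $\tilde J\le L$ on the ball. □

We can now prove the main result.

*Theorem 1:* Let $\gamma\ge0$, and let $\lambda^*$ be any minimizer in (3); one exists if $\gamma>0$. Put

$$z^*=f(\lambda^*),\qquad y^*=-Fv(\lambda^*)=-F\hat H^{-1}(\lambda^*)h.$$

Then $(y^*,z^*,\lambda^*)$ is optimal in (2), and $y^*$ is the unique optimal solution of (1), with $V(y^*)=z^*$. Moreover,

$$V(y)\ge z^*+\|y-y^*\|^2\qquad\text{for all }y\in\mathbb R^m.\tag{6}$$

*Proof:* The minimum $f(\lambda^*)$ is finite, so $v=v(\lambda^*)$ is defined. Substitute $w=v+d$ in (5). By the first two relations in (4), for all $y$ and $d$,

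$$\begin{aligned}L(y,v+d,\lambda^*)&=z^*+\|y-y^*+Fd\|^2-d^TH(\lambda^*)d\\&=z^*+\|y-y^*\|^2+2(y-y^*)^TFd-d^T(\lambda^*I-C)d.\end{aligned}\tag{7}$$

At $y=y^*$, the right side is at most $z^*$, because $\lambda^*I-C\succeq0$. By Lemma 1, $(y^*,z^*,\lambda^*)$ is feasible in (2) and $V(y^*)\le z^*$.

It remains to find a bad disturbance for each $y$. Since $\lambda^*$ minimizes $f$ on $[\mu,\infty)$, the derivative $f'(\lambda^*)=\gamma^2-\|v\|^2$ is nonnegative, and it vanishes if $\lambda^*>\mu$. That is,

$$\|v\|\le\gamma,\qquad\text{with equality if }\lambda^*>\mu.\tag{8}$$

Given $y$, choose a unit vector $e$ with $Ce=\mu e$, and choose its sign so that $(y-y^*)^TFe\ge0$. Let $t\ge0$ be the smallest number with $\|v+te\|=\gamma$. By (8), such a number exists, and either $t=0$ or $\lambda^*=\mu$. In both cases the last term of (7) vanishes for $d=te$. As $\tilde J=L$ on the sphere,

$$V(y)\ge\tilde J(y,v+te)=z^*+\|y-y^*\|^2+2t(y-y^*)^TFe\ge z^*+\|y-y^*\|^2.$$

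This proves (6). Hence $V(y^*)=z^*$, and no other control attains this value. Finally, by Lemma 1, every feasible $(y,z,\lambda)$ in (2) has $z\ge V(y)\ge z^*$. □

The nonconvexity is handled entirely by the choice between $e$ and $-e$, and this choice must in general depend on $y$. For example, take $m=n=1$, $F=C=\gamma=1$, and $h=0$. Then $\tilde J=(y+w)^2$ has min-max value $1$ and max-min value $0$, so no single disturbance certifies the optimal value against all controls.

## IV. Constraints and Performance Bounds

### A. Control Constraints

Bertsimas and Brown also use (2) with constraints on the control. For that purpose, the SDP must represent $V(y)$ at each fixed $y$, which is what they obtain from the S-lemma. This follows from the case $F=0$ of Theorem 1.

*Corollary 1:* Let $\gamma>0$. Then $V(y)\le z$ if and only if $(y,z,\lambda)$ is feasible in (2) for some $\lambda$. Consequently, (1) and (2) have the same value and the same optimal controls when any constraint $y\in\mathcal Y$ is added to both.

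*Proof:* Lemma 1 gives the "if" part. For the converse, fix $y$ and apply Theorem 1 to the data $(h+F^Ty,\,0,\,C)$ in place of $(h,F,C)$. The optimal control of this new problem is $0$. At that control, its worst-case cost is $V(y)-\|y\|^2$ and its Lagrangian is $L(y,w,\lambda)-\|y\|^2$. Theorem 1 and Lemma 1 therefore give a $\lambda\ge0$ with $L(y,w,\lambda)\le V(y)$ for all $w$. By Lemma 1 for the original data, $(y,z,\lambda)$ is feasible whenever $z\ge V(y)$. □

### B. The Ball of Radius Zero

The value $\gamma=0$ is allowed in [3], although the strict feasibility required by the S-lemma then fails. In this case the equivalence of (1) and (2) holds for infima.

*Proposition 1:* Let $\gamma=0$.

a) For each $y$, the infimum of $z$ over feasible triples $(y,z,\lambda)$ is $V(y)=\|y\|^2$. Problems (1), (2), and (3) all have value $0$.

b) If $h=0$, both (2) and (3) attain this value. If $h\ne0$, neither does.

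*Proof:*

a) Lemma 1 gives $z\ge V(y)=\|y\|^2$. With $g=h+F^Ty$ and $\lambda>\mu$,

$$L(y,w,\lambda)\le\|y\|^2+2g^Tw-(\lambda-\mu)\|w\|^2\le\|y\|^2+\frac{\|g\|^2}{\lambda-\mu}.$$

So every $z>\|y\|^2$ is feasible for large $\lambda$. Also, $f\ge0$ and $f(\lambda)\to0$ as $\lambda\to\infty$.

b) If $h=0$, then $f\equiv0$ and Theorem 1 applies. If $h\ne0$, then $f>0$ everywhere. A feasible triple with $z=0$ would need $y=0$. But $L(0,\epsilon h,\lambda)=2\epsilon\|h\|^2+O(\epsilon^2)$ is positive for small $\epsilon>0$, contrary to Lemma 1. □

### C. Bounds on the Multiplier and the Expected Loss

The relations used in the main proof also locate $\lambda^*$ and bound the price of robustness in the unconstrained problem.

*Corollary 2:* Let $\gamma>0$, and let $\lambda^*$ and $y^*$ be as in Theorem 1.

a) The point $\mu$ minimizes $f$ if and only if $f(\mu)<\infty$ and $\|v(\mu)\|\le\gamma$. In all cases, $\mu\le\lambda^*\le\mu+\|h\|/\gamma$.

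b) If $w$ is random with mean zero and finite second moments, then the open-loop expected costs satisfy

$$\mathbb E[\tilde J(y^*,w)]-\mathbb E[\tilde J(0,w)]=\|y^*\|^2\le\gamma\|h\|.$$

*Proof:* Write $v=v(\lambda^*)$.

a) The first claim follows from convexity and the formula for $f'$ in (4). If $\lambda^*>\mu$, then $H(\lambda^*)\succeq(\lambda^*-\mu)I$ and (8) give $\gamma=\|v\|\le\|h\|/(\lambda^*-\mu)$.

b) The terms linear in $w$ have mean zero, which gives the equality. By (4) and (8),

$$\|y^*\|^2=v^TF^TFv\le v^TH(\lambda^*)v=h^Tv\le\gamma\|h\|.\qquad\square$$

Part a) recovers the threshold in [3, Proposition 6]. Part b) halves, for the unconstrained optimal control, the bound $2\gamma\|h\|$ of [3, (45)]. Equality holds when $m=n=1$ and $F=C=h=\gamma=1$, where $\lambda^*=1$ and $y^*=-1$.

## V. Conclusion

The control law of Bertsimas and Brown follows from identity (7). Setting $y=y^*$ in it shows that the proposed solution is feasible. Taking $d$ along a top eigenvector of $C$, with the sign unfavorable to $y$, shows that no control does better. For a ball of positive radius, exactness of the SDP under control constraints then follows from a special case of the same theorem.
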